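# From one trajectory to all inputs: identifying stable analytic systems at a nearly parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample bounds for nonlinear systems with hidden state usually control the prediction error under the training input. Turning them into bounds on the model has required a quantitative identifiability assumption. We show that no such assumption is needed for incrementally stable real-analytic systems of a given state dimension. A root-mean-square error $\varepsilon$ under one random input forces an error of at most $\varepsilon^{1-o(1)}$ under every input. Consequently, prediction error minimization identifies the whole input-output map from $N$ samples at the rate $N^{-1/2+o(1)}$. A Hankel matrix algorithm attains the same rate in time $N^{1+o(1)}$, also under process noise. The bounds are uniform over a nonparametric class and assume no observability, reachability or minimality. Lower bounds show that the $o(1)$ term, the analyticity and the bound on the state dimension cannot be dropped.

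## 1. Introduction

A model is fitted on one input and then used on others. For linear systems this is harmless, since one persistently exciting input determines the response to all inputs. For nonlinear systems it is a central difficulty. Tsiamis et al. (2023) observe that finite-sample theory has avoided this distribution shift, either by treating nearly linear models or by bounding only the prediction error. Mania et al. (2022) and Sattar et al. (2025) name nonlinear identification from partial observations as an open problem.

Petreczky et al. (2026) approach the problem in two steps. They prove an oracle inequality for prediction error minimization (PEM) over incrementally stable predictors, and they convert it into an estimation error of order $\sqrt{\ln N}/N^{1/4}$. For general nonlinear systems, the conversion rests on an assumed quadratic growth of the loss. This assumption fails for redundant parametrizations, and its constant degenerates near non-minimal systems.

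Stability alone cannot replace it. At accuracy $N^{-1/2}$, a system with contraction rate $\tau$ remembers about $\ln N/(2\ln(1/\tau))$ past inputs. If $\tau$ is close to one, almost no input pattern of that length occurs in the data.

**Contribution.** We prove that analyticity replaces the growth assumption. For stable analytic systems with $n$ hidden states we obtain the following results.

1. A prediction error $\varepsilon$ implies an error $\varepsilon^{1-o(1)}$ on all input sequences (Theorem 5.1).
2. PEM attains the error $N^{-1/2+o(1)}$ on all input sequences (Theorem 5.2).
3. So does an explicit algorithm that runs in time $N^{1+o(1)}$ (Theorem 5.3).
4. The rate is optimal. For binary inputs, the minimax error is $N^{-1/2}\exp((\ln N)^{1-\Theta(1/n)})$. For finitely differentiable systems, no polynomial rate is possible (Theorem 5.4).

The key fact is that the response to input words of length $o(\ln N)$ controls the response to all longer words. To prove it, we cut a long word into blocks and resample the blocks at random. The mean-square response to the resampled input obeys a scalar linear recurrence, up to a superexponentially small remainder. Auxiliary proofs are in the Appendix.

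**Related work.** Ziemann et al. (2022) bound the prediction error of nonparametric least squares. Stamouli et al. (2024) obtain the optimal rate for parametric PEM under a quadratic identifiability assumption. Musavi et al. (2024) exploit analyticity for fully observed systems that are linear in the parameters.

With hidden state, Sattar et al. (2025) estimate the first $L$ Markov parameters of a bilinear system, with constants exponential in $L$. Sarkar et al. (2019) treat mean-square stable switched linear systems of unknown order, with an exponent that vanishes with the stability margin. Fading memory methods (Boyd and Chua, 1985; Gonon et al., 2020; Kim et al., 2025) cover general nonlinear systems. By Theorem 5.4(c), fading memory alone cannot give our rate. Hu and Wager (2023) found the same obstruction in off-policy evaluation. To our knowledge, no earlier result gives a nearly parametric rate on all inputs for a general class of nonlinear systems with hidden state.

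Several ingredients are classical:

- Generic inputs distinguish analytic systems, in a qualitative sense (Sussmann, 1979).
- Fredholm determinants of holomorphic contractions have rapidly decaying coefficients (Ruelle, 1976; Bandtlow and Jenkinson, 2008).
- Kronecker squares bound worst-case matrix products (Blondel and Nesterov, 2005), and Cayley–Hamilton identities shorten such products (Razmyslov, 1974).
- Our algorithm descends from Ho and Kalman (1966), Fliess (1974) and Hsu et al. (2012). Unlike the usual analyses of these methods, ours needs no lower bound on a Hankel singular value.

**Notation.** A *word* is a finite input sequence in chronological order. Its length is $|w|$, concatenation is written $vw$, and $\emptyset$ is the empty word. The Euclidean and spectral norms are denoted by $\|\cdot\|$. For $E\subset\mathbb R^d$, the set $E_\rho$ is its open $\rho$-neighbourhood in $(\mathbb C^d,\|\cdot\|_\infty)$. Positive constants $c,C,N_0,\varepsilon_0$ depend only on the quantities $n,m,q,\rho,B,\tau,\beta,\sigma$ introduced below. The values of $c$ and $C$ may change from line to line.

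## 2. Problem Formulation

We observe $(u(t),y(t))$ for $0\le t<N$, generated by

$$s(t+1)=f(s(t),u(t),\xi(t)),\qquad y(t)=g(s(t))+e(t).\tag{1}$$

The state $s(t)\in\mathbb S\subset\mathbb R^n$ is hidden, and the process noise $\xi$ is i.i.d. The output is scalar; vector outputs can be treated coordinatewise. The system $\Sigma$ consists of $\mathbb S$, the measurable maps $f$ and $g$, and the law of $\xi$. All of these are unknown. We call $\Sigma$ *deterministic* if $f$ does not depend on $\xi$.

The model must be valid for all inputs with values in

$$\mathbb U=\{1,\dots,q\}\times[-1,1]^m .$$

The first component is a switching mode, and $q=1$ or $m=0$ is allowed. Let $\nu$ be the uniform probability measure on $\mathbb U$. The training input may take values in a larger set $\mathbb W\supseteq\mathbb U$. Words are over $\mathbb U$ unless stated otherwise.

Let $f_w(s)$ be the random state reached from $s$ under the word $w$. The *response* from an initial law $\mu$ is

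$$h_\mu(w)=\int\mathbb E\,g(f_w(s))\,\mu(ds).$$

For a left-infinite input $\mathbf u=\cdots u_{-2}u_{-1}$, the *steady-state response* is $h(\mathbf u)=\lim_{\ell\to\infty}h_\mu(u_{-\ell}\cdots u_{-1})$. We measure the identification error by

$$d(\Sigma,\Sigma')=\sup_{\mathbf u}|h(\mathbf u)-h'(\mathbf u)|,$$

where $\mathbf u$ ranges over all left-infinite sequences in $\mathbb U$.

For a deterministic system, $d$ covers every feedback law with values in $\mathbb U$, because the state depends only on the realized input. With process noise, $d$ compares the mean responses to open-loop inputs.

## 3. Class of Dynamical Systems

Fix $\rho\in(0,1]$, $B\ge1$ and $\tau\in(0,1)$.

**Definition 3.1 (Class $\mathcal A$ system).** A system is of class $\mathcal A$ if the following hold for all values of the process noise.

- **(Invariance)** The set $\mathbb S\subset[-B,B]^n$ is the closure of a nonempty open set, and $f$ maps $\mathbb S\times\mathbb W$ into $\mathbb S$.
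- **(Stability)** For all $s,s'\in\mathbb S$ and all words $w$ over $\mathbb W$,
$$\|f_w(s)-f_w(s')\|_\infty\le B\tau^{|w|}\|s-s'\|_\infty .$$
- **(Analyticity)** For each mode, $f$ extends holomorphically to $(\mathbb S\times[-1,1]^m)_\rho$, and $g$ extends holomorphically to $\mathbb S_\rho$. All components of the extensions are bounded by $B$.

The first two conditions are essentially the stability requirement of Petreczky et al. (2026). Examples include uniformly stable linear, bilinear and switched systems with bounded inputs and process noise. They also include contracting polynomial systems and contracting tanh networks.

By the Schwarz lemma, $g$ is $2B/\rho$-Lipschitz on $\mathbb S$. By stability, the states reached under longer and longer suffixes of $\mathbf u$ converge for each noise path. The limit does not depend on the starting state. Writing $\mu_{\mathbf u}$ for its law, we have for every $\mu$

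$$h(\mathbf uw)=h_{\mu_{\mathbf u}}(w),\qquad |h(\mathbf uw)-h_\mu(w)|\le C\tau^{|w|}.\tag{2}$$

Stability extends to a complex neighbourhood whose size does not depend on the length of the word.

**Lemma 3.1.** There are constants $b\in\mathbb N$ and $0<r'\le r<\rho$ with the following property. Let $s\in\mathbb S$ and let $w$ be a word. Let $\|\zeta-s\|_\infty<r$, and let $w'$ arise from $w$ by complex perturbations of modulus less than $r'$ in the continuous coordinates. Then $f_{w'}(\zeta)$ is holomorphic in $(\zeta,w')$ and lies in $\mathbb S_\rho$. If $|w|\ge b$, then

$$\|f_{w'}(\zeta)-f_w(s)\|_\infty\le r/4 .$$

Choose a constant $P$ such that every subset of $[-B,B]^n$ contains an $r/4$-net of at most $P$ points. Put

$$\mathcal J=\{1,\dots,2P\}\times\mathbb N_0^n,\qquad \omega_{(p,\alpha)}=2^{-\|\alpha\|_1}.$$

**Definition 3.2.** A real function $G$ on words is *admissible* if the following hold.

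(a) For each length $\ell$ and each sequence of modes, $G$ extends holomorphically to $([-1,1]^{m\ell})_{r'}$, with modulus at most one.

(b) There are a row $\lambda$, a column $\gamma$, and matrices $K_w$ for $|w|\ge b$, all indexed by $\mathcal J$, such that
$$|\lambda_j|\le\omega_j,\qquad |K_w(i,j)|\le\omega_j,\qquad|\gamma_j|\le1 .$$
Moreover, $G(w_1\cdots w_l)=\lambda K_{w_1}\cdots K_{w_l}\gamma$ for all $l\ge0$ and all words $w_i$ of length at least $b$.

The products in (b) converge absolutely, since $\sum_j\omega_j<\infty$.

**Lemma 3.2.** Let $\Sigma,\Sigma'$ be of class $\mathcal A$, with arbitrary initial laws $\mu,\mu'$. Let $\mathbf a,\mathbf b$ be nonzero, finitely supported real vectors indexed by words. Then the following functions of $z$ are admissible:

$$\frac{h_\mu(z)-h'_{\mu'}(z)}{2B},\qquad \frac{\sum_{v,x}\mathbf a_v\mathbf b_x\,h_\mu(vzx)}{B\|\mathbf a\|_1\|\mathbf b\|_1}.$$

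## 4. Assumptions on Data and Predictors

Let $(\mathcal F_t)_{t\ge-1}$ be a filtration such that $s(0)$ is $\mathcal F_{-1}$-measurable and $u(t),\xi(t),e(t)$ are $\mathcal F_t$-measurable.

**Assumption 4.1 (Data generator).** The system (1) is of class $\mathcal A$. The variable $\xi(t)$ is independent of $(\mathcal F_{t-1},u(t))$. For all real $a$,
$$\mathbb E[\exp(a\,e(t))\mid\mathcal F_{t-1}]\le\exp(a^2\sigma^2/2).$$

**Assumption 4.2 (Input).** For some $\beta\in(0,1]$, all $t$, and all Borel sets $E\subset\mathbb U$,
$$\mathbb P(u(t)\in E\mid\mathcal F_{t-1})\ge\beta\nu(E).$$

Assumption 4.2 says nothing about the excitation of the state. It holds for i.i.d. uniform or Gaussian inputs, and for bounded feedback with Gaussian dither. If $e$ is Gaussian, $y(t)$ may itself be a component of $u(t)$. Thus predictors in innovation form are included.

The last assumption is used only for PEM.

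**Assumption 4.3 (Predictors).** The model set $\mathcal M$ consists of deterministic systems of class $\mathcal A$, each with a fixed initial state. It contains the data generator, possibly with a wrong initial state.

The predictions of a model are $\hat y(t)=g'(s'(t))$, where its state $s'$ is driven by the observed input. Its empirical error is

$$\hat{\mathcal L}_N=\frac1N\sum_{t<N}(y(t)-\hat y(t))^2 .$$

Let $\mathcal N$ be the least size of a subset of $\mathcal M$ that approximates the predictions of every model within $1/N$, uniformly over times and over inputs in $\mathbb W$. If the predictions are Lipschitz in a bounded parameter of dimension $n_\theta$, then $\ln\mathcal N=O(n_\theta\ln N)$. The next lemma shows that no parametrization is needed.

**Lemma 4.1.** If $\mathbb W=\mathbb U$ and all models have the same state set, then $\ln\mathcal N\le C(\ln N)^{n+m+1}$ for $N\ge2$.

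## 5. Main result

Put

$$\kappa=\frac{2n}{2n+1},\qquad\Psi(x)=\exp\big((\ln x)^\kappa(\ln\ln x)^6\big).$$

Since $\kappa<1$, we have $\Psi(x)=x^{o(1)}$.

### 5.1 From one input to all inputs

**Theorem 5.1 (Transfer inequality).** Let $\mathbf u$ be the past of a stationary input that satisfies Assumption 4.2 in its natural filtration. For all systems $\Sigma,\Sigma'$ of class $\mathcal A$ and all $0<\varepsilon\le\varepsilon_0$,

$$\mathbb E|h(\mathbf u)-h'(\mathbf u)|^2\le\varepsilon^2\quad\Longrightarrow\quad d(\Sigma,\Sigma')\le\varepsilon\,\Psi(1/\varepsilon).$$

For a deterministic generator in steady state, the expectation is the excess quadratic loss of $\Sigma'$. Hence nearly quadratic growth of the loss in the distance $d$ holds automatically. Any oracle inequality within the class, for any algorithm, becomes an identification bound.

For real $N\ge N_0$, define

$$k=\lceil(\ln N)^\kappa\ln\ln N\rceil,\quad D=k^3,\quad J=\lceil2\log_2k\rceil,\quad L=2^J,\quad\Gamma=e^{k\ln^3k}.\tag{3}$$

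Let $V$ be the set of words of length at most $k$ whose continuous coordinates are multiples of $D^{-2}$. Then $|V|\le k^{Ck}$. Write

$$\|G\|_V=\max_{v\in V}|G(v)|,\qquad\|G\|_{2,k}=\max_{0\le\ell\le k}\|G\|_{L^2(\nu^\ell)}.$$

Let $\mathcal B_\ell$ be the orthonormal system in $L^2(\nu^\ell)$ formed by products of normalized mode indicators and normalized Legendre polynomials of degree less than $D$ in each continuous coordinate. Let $\Pi_\ell$ be the orthogonal projection onto its span. For $\ell\le2k+1$, the system has at most $k^{Ck}$ elements, each bounded by $k^{Ck}$.

**Lemma 5.1 (Short words).** For $N\ge N_0$, every admissible $G$ satisfies

$$\sup_{|z|\le k}|G(z)|\le k^{Ck}\big(\min\{\|G\|_V,\|G\|_{2,k}\}+N^{-1}\big).$$

Moreover, $\sup_{|z|=\ell}|G(z)-\Pi_\ell G(z)|\le k^{Ck}/N$ for $\ell\le2k+1$.

The next proposition is the core of the paper.

**Proposition 5.1 (Long words).** For $N\ge N_0$, every admissible $G$ satisfies

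$$\sup_{|z|\le2L}|G(z)|\le\Gamma^{1/2}\big(\min\{\|G\|_V,\|G\|_{2,k}\}+N^{-1}\big).$$

**Proof.** Put $S(\ell)=\sup_{|z|\le\ell}|G(z)|$, $R=\lfloor k/(4b)\rfloor$ and $M=4R$. We will show that

$$S(2\ell)+N^{-1}\le k^{Ck}\big(S(\ell)+N^{-1}\big)\qquad\text{for all }\ell\ge k.\tag{4}$$

Since $2^Jk\ge2L$, applying (4) $J$ times and then Lemma 5.1 gives the claim with the factor $k^{Ck(J+1)}\le e^{Ck\ln^2k}\le\Gamma^{1/2}$.

*Step 1: resampling.* Let $\ell<|z|\le2\ell$. Write $z=w_1\cdots w_M$, with blocks whose lengths differ by at most one. Each length lies between $b$ and $2|z|/M$. Define

$$\chi_l=M^{-l}\sum_{i_1,\dots,i_l=1}^M|G(w_{i_1}\cdots w_{i_l})|^2 .$$

The word $z$ occurs in the sum for $l=M$. A concatenation of fewer than $R$ blocks has length at most $|z|/2\le\ell$. Therefore

$$|G(z)|^2\le M^M\chi_M,\qquad\chi_l\le S(\ell)^2\quad(l<R).\tag{5}$$

By admissibility, $\chi_l=\tilde\lambda T^l\tilde\gamma$, where

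$$T=\frac1M\sum_{i=1}^MK_{w_i}\otimes\overline{K_{w_i}},\qquad\tilde\lambda=\lambda\otimes\bar\lambda,\qquad\tilde\gamma=\gamma\otimes\bar\gamma .$$

For $j=(j_1,j_2)\in\mathcal J^2$, put $\tilde\omega_j=\omega_{j_1}\omega_{j_2}$. Then $|T(i,j)|\le\tilde\omega_j$, $|\tilde\lambda_j|\le\tilde\omega_j$ and $|\tilde\gamma_j|\le1$.

*Step 2: determinants.* Let $Q$ be a matrix indexed by a finite subset of $\mathcal J^2$, with $|Q(i,j)|\le2\tilde\omega_j$. Up to sign, the coefficient of $X^l$ in $\det(I-XQ)$ is the sum of the principal minors of order $l$. By Hadamard's inequality applied to columns, its modulus is at most

$$(2\sqrt l)^l\sum_{|E|=l}\prod_{j\in E}\tilde\omega_j\le(2\sqrt l)^l\Big(\sum_j\tilde\omega_j^{1/2}\Big)^l\max_{|E|=l}\prod_{j\in E}\tilde\omega_j^{1/2}.$$

The sum in parentheses is bounded by a constant. At most $C(a+1)^{2n}$ indices have weight at least $2^{-a}$. Thus the $i$-th largest weight is at most $C\exp(-ci^{1/(2n)})$.

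Since $1+1/(2n)=1/\kappa$, the maximum is at most $C^l\exp(-cl^{1/\kappa})$. This decay absorbs $(Cl)^{l/2}$, because $1/\kappa>1$. So the coefficient has modulus at most

$$\eta_l=C\exp(-cl^{1/\kappa}),$$

whatever the finite index set is.

*Step 3: a recurrence.* Truncate $T,\tilde\lambda,\tilde\gamma$ to a finite index set, and let $\chi'_l$ be the resulting value of $\tilde\lambda T^l\tilde\gamma$. Write

$$\det(I-XT)=\sum_lp_lX^l,\qquad\det\big(I-X(T+\tilde\gamma\tilde\lambda)\big)=\sum_lp'_lX^l .$$

Step 2 gives $|p_l|,|p'_l|\le\eta_l$ for $l\ge1$. By the matrix determinant lemma, the second polynomial equals the first times $1-\sum_l\chi'_lX^{l+1}$. Comparing the coefficients of $X^{l+1}$ yields

$$\chi'_l=p_{l+1}-p'_{l+1}-\sum_{i=1}^lp_i\chi'_{l-i}.$$

Now $\sum_i\eta_i\le C$, and $\chi'_l\to\chi_l$ as the index set grows. Hence

$$\chi_l\le2\eta_{l+1}+C\max_{i<l}\chi_i .$$

Iterating from $l=R$ to $l=M$ and using (5), we get

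$$|G(z)|^2\le(CM)^M\big(S(\ell)^2+\eta_R\big).$$

Finally, $M\le k$, $R\ge ck$ and $k^{1/\kappa}\ge\ln N\ln\ln N$. Thus $\eta_R\le N^{-2}$ for $N\ge N_0$, which proves (4). ∎

Since $L\ge k^2\ge(\ln N)^{4/3}$, we have $C\tau^L\le1/N$ for $N\ge N_0$. Combining (2), Lemma 3.2 and Proposition 5.1 gives

$$d(\Sigma,\Sigma')\le\Gamma\big(\|h_\mu-h'_{\mu'}\|_{2,k}+N^{-1}\big)\qquad\text{for all }\mu,\mu'.\tag{6}$$

**Proof of Theorem 5.1.** Take $N=1/\varepsilon$ in (3). Stationarity, (2) and $\ell$ applications of Assumption 4.2 give

$$\varepsilon^2\ge\mathbb E\big|(h-h')(\mathbf u\,u(0)\cdots u(\ell-1))\big|^2\ge\beta^\ell\,\mathbb E\|h_{\mu_{\mathbf u}}-h'_{\mu'_{\mathbf u}}\|^2_{L^2(\nu^\ell)}.$$

Sum over $\ell\le k$. Some value of $\mathbf u$ then satisfies

$$\|h_{\mu_{\mathbf u}}-h'_{\mu'_{\mathbf u}}\|_{2,k}^2\le(k+1)\beta^{-k}\varepsilon^2 .$$

By (6), $d(\Sigma,\Sigma')\le\Gamma^2\varepsilon\le\varepsilon\Psi(1/\varepsilon)$. ∎

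### 5.2 Prediction error minimization

**Theorem 5.2 (PAC bound on all inputs).** Suppose that Assumptions 4.1–4.3 hold, $N\ge N_0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\hat\Sigma\in\mathcal M$ that minimizes $\hat{\mathcal L}_N$ to within $1/N$ satisfies

$$d(\hat\Sigma,\Sigma)\le\Psi(N)\sqrt{\frac{\ln(2\mathcal N/\delta)}N}.$$

The proof, in the Appendix, combines (6) with martingale bounds. It does not need stationarity. By Lemma 4.1, the rate is $N^{-1/2+o(1)}$ even when $\mathcal M$ contains all deterministic systems of class $\mathcal A$ on a given state set. If distinct parameters give distinct responses, then $d$ is a metric on the parameter set, and the theorem bounds the parameter error in that metric.

### 5.3 An algorithm that runs in almost linear time

PEM is a nonconvex problem. The following algorithm uses only averages and linear algebra, and it allows process noise.

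Assume that the conditional law of $u(t)$ given $\mathcal F_{t-1}$, restricted to $\mathbb U$, has a known density $\pi_t\ge\beta$ with respect to $\nu$. For i.i.d. uniform inputs, $\pi_t=1$. With the parameters (3), put

$$\theta_j=(18\Gamma^2)^j\,\Gamma\sqrt{\ln(2/\delta)/N}.$$

**Step 1: short words.** Let $t_i=i(2k+2)$ for $0\le i<N'=\lfloor N/(2k+2)\rfloor$. For $0\le\ell\le2k+1$ and $\phi\in\mathcal B_\ell$, set

$$Z_{i,\phi}=\frac{\phi(u(t_i)\cdots u(t_i+\ell-1))}{\prod_{t=t_i}^{t_i+\ell-1}\pi_t(u(t))},\qquad\hat c_\phi=\frac1{N'}\sum_iy(t_i+\ell)Z_{i,\phi}.$$

Here $Z_{i,\phi}=0$ if one of these inputs lies outside $\mathbb U$. On words of length $\ell$, let $\tilde h=\sum_{\phi\in\mathcal B_\ell}\hat c_\phi\phi$.

**Step 2: Hankel matrices.** For $u\in\mathbb U$ and $\theta>0$, set

$$\hat H=(\tilde h(vx))_{v,x\in V},\qquad\hat H(u)=(\tilde h(vux))_{v,x\in V},\qquad\hat H_\theta^+=\hat H^\top(\hat H\hat H^\top+\theta^2I)^{-1}.$$

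**Step 3: doubling.** For $|w_1|=|w_2|=2^j$ and $0\le j<J$, define

$$\hat H(w_1w_2)=\hat H(w_1)\,\hat H^+_{\theta_j}\,\hat H(w_2).$$

The model output $\hat h(\mathbf u)$ is the $(\emptyset,\emptyset)$ entry of $\hat H(u_{-L}\cdots u_{-1})$. It is evaluated on demand. The model has memory $L$, so it is automatically stable.

**Theorem 5.3 (Efficient identification).** Suppose that Assumption 4.1 holds and the input is as above. For $N\ge N_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\sup_{\mathbf u}|\hat h(\mathbf u)-h(\mathbf u)|\le\Psi(N)\sqrt{\frac{\ln(2/\delta)}N}.$$

Fitting the model takes at most $N\Psi(N)$ arithmetic operations. Each evaluation takes at most $\Psi(N)$.

**Proof.** There are at most $k^{Ck}$ coefficients, and the matrices have dimension at most $k^{Ck}$. This gives the operation counts.

*Estimation.* Let $\mu$ be the empirical law of the hidden states $s(t_i)$. For $\phi\in\mathcal B_\ell$, successive conditioning gives

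$$\mathbb E\big[g(s(t_i+\ell))Z_{i,\phi}\mid\mathcal F_{t_i-1}\big]=\int h_{s(t_i)}\phi\,d\nu^\ell ,$$

where $h_s$ is the response from the state $s$. Thus $\hat c_\phi-\int h_\mu\phi\,d\nu^\ell$ is a sum of two martingale averages.

The first has the centred terms $g(s(t_i+\ell))Z_{i,\phi}$ as increments, and these are bounded by $k^{Ck}$. The second has increments $e(t_i+\ell)Z_{i,\phi}$, where $Z_{i,\phi}$ is $\mathcal F_{t_i+\ell-1}$-measurable and bounded by $k^{Ck}$. Both averages are therefore sub-Gaussian, with variance proxy $k^{Ck}/N$.

A union bound and Lemma 5.1 show that, with probability at least $1-\delta$,

$$\sup_{|z|\le2k+1}|\tilde h(z)-h_\mu(z)|\le k^{Ck}\sqrt{\ln(2/\delta)/N}.$$

Work on this event. The rest of the argument is deterministic and valid for every $\mu$. Put $H(w)=(h_\mu(vwx))_{v,x\in V}$ and $H=H(\emptyset)$. Since $k^{Ck}|V|\le\Gamma$,

$$\|\hat H-H\|\le\theta_0,\qquad\sup_{u\in\mathbb U}\|\hat H(u)-H(u)\|\le\theta_0 .$$

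*Two matrix inequalities.* Let $|w_1|,|w_2|\le L$ and $\mathbf a,\mathbf b,\mathbf b'\in\mathbb R^V$. Apply Lemma 3.2 and Proposition 5.1 to the functions

$$z\mapsto\sum_v\mathbf a_vh_\mu(vz),\qquad z\mapsto\sum_x\big(\mathbf b'_xh_\mu(zx)-\mathbf b_xh_\mu(zw_2x)\big).$$

Evaluate the first at the words $w_2x$ and the second at the words $vw_1$, for $x,v\in V$. Since $|V|\le\Gamma$ and $B|V|^{1/2}/N\le\theta_0$, we obtain

$$\|\mathbf a^\top H(w_2)\|\le\Gamma\big(\|\mathbf a^\top H\|+\theta_0\|\mathbf a\|\big),\tag{7}$$

$$\|H(w_1)\mathbf b'-H(w_1w_2)\mathbf b\|\le\Gamma\big(\|H\mathbf b'-H(w_2)\mathbf b\|+\theta_0(\|\mathbf b\|+\|\mathbf b'\|)\big).\tag{8}$$

*Induction.* We claim that $\|\hat H(w)-H(w)\|\le\theta_j$ whenever $|w|=2^j\le L$. This holds for $j=0$. Assume it for some $j<J$. Let $|w_1|=|w_2|=2^j$, and write $\theta=\theta_j$. From (7),

$$\|\mathbf a^\top\hat H(w_2)\|\le\Gamma\big(\|\mathbf a^\top\hat H\|+3\theta\|\mathbf a\|\big).\tag{9}$$

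Put $A=\hat H^+_\theta\hat H(w_2)$ and $Y=I-\hat H\hat H^+_\theta$. The singular value decomposition of $\hat H$ shows that

$$\|\hat H_\theta^+\|\le1/\theta,\qquad\|\hat H^+_\theta\hat H\|\le1,\qquad\|Y\|\le1,\qquad\|Y\hat H\|\le\theta .$$

Use (9) with $\mathbf a^\top=\mathbf a_0^\top\hat H_\theta^+$ and with $\mathbf a^\top=\mathbf a_0^\top Y$, for unit vectors $\mathbf a_0$. This gives

$$\|A\|\le4\Gamma,\qquad\|\hat H(w_2)-\hat HA\|=\|Y\hat H(w_2)\|\le4\Gamma\theta .$$

It follows that $\|HA-H(w_2)\|\le9\Gamma\theta$. Now (8), with $\mathbf b'=A\mathbf b$, yields

$$\|H(w_1)A-H(w_1w_2)\|\le14\Gamma^2\theta .$$

Replacing $H(w_1)$ by $\hat H(w_1)$ adds at most $4\Gamma\theta$. Since $\hat H(w_1)A=\hat H(w_1w_2)$, the claim holds for $j+1$.

By (2), the final error is at most

$$\theta_J+C\tau^L\le e^{Ck\ln^4k}\sqrt{\ln(2/\delta)/N}.$$

The prefactor is at most $\Psi(N)$ for $N\ge N_0$. ∎

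**Remark 5.1.** The algorithm does not use $\rho,B,\tau$ or $\sigma$. It can also dispense with $n$. The proofs hold for any $k$ between the value in (3) and $\ln N$, with prefactor $e^{Ck\ln^4k}$. The choice $k=\lceil\ln N/(\ln\ln N)^5\rceil$ gives a single algorithm with error $N^{-1/2+o(1)}$ in every state dimension.

### 5.4 Lower bounds

**Theorem 5.4.** Let the inputs be i.i.d. with law $\nu$, and let $e$ be independent standard Gaussian white noise. In each case below, for all large $N$, there are two deterministic systems with the following property. On one of them, any given estimator has uniform error at least $\varepsilon_N$ with probability at least $1/4$.

(a) *Class $\mathcal A$ with binary input.* For every fixed $n$, with $(\rho,B,\tau)=(1,2,\frac12)$,
$$\varepsilon_N=N^{-1/2}\exp\big(c(\ln N)^{n/(n+1)}\big).$$

(b) *Finite smoothness.* For $s(t+1)=(s(t)+u(t))/2$ on $[-1,1]$, with $\|g\|_{C^a}\le1$ for a fixed integer $a\ge1$,
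$$\varepsilon_N=\exp(-C_a\sqrt{\ln N}).$$

(c) *Growing dimension.* For class $\mathcal A$ with binary input, $(\rho,B)=(1,2)$, any fixed $\tau$, and $n=O(\ln N)$,
$$\varepsilon_N=\tfrac\tau2\,N^{-\ln(1/\tau)/\ln(2/\tau^2)}.$$

By (a), the factor $\Psi(N)$ cannot be replaced by a power of $\ln N$. By (b), no polynomial rate holds uniformly over Lipschitz classes, even when the dynamics are known and linear. In (c), the exponent tends to zero as $\tau\to1$.

## 6. Bounds for bilinear systems in the $H_2$ norm

Let $\mathbb W=\mathbb U=[-1,1]^m$ and $A(u)=A_0+\sum_{i=1}^mu_iA_i$. Consider

$$s(t+1)=A(u(t))s(t)+Fu(t)+\xi(t),\qquad y(t)=\mathbf c^\top s(t)+e(t),$$

with $\mathbb E\xi(t)=0$. Assume that, for some $B_0\ge1$, every product of $\ell$ matrices $A(u)$ has induced $\infty$-norm at most $B_0\tau^\ell$. Assume also that $\|Fu+\xi\|_\infty\le B_0$ and $\|\mathbf c\|_1\le B_0$.

Define $\|s\|_*=\sup\tau^{-\ell}\|A(u^{(\ell)})\cdots A(u^{(1)})s\|_\infty$, with the supremum over all words. Then $\|s\|_\infty\le\|s\|_*\le B_0\|s\|_\infty$, and each $A(u)$ contracts $\|\cdot\|_*$ by the factor $\tau$. The ball of radius $B_0^2/(1-\tau)$ in this norm is invariant. So the system is of class $\mathcal A$, with constants depending only on $B_0,\tau,m$.

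The Markov parameters are the numbers $\mathbf c^\top A_{i_1}\cdots A_{i_{\ell-1}}F_j$, where $F_j$ is the $j$-th column of $F$. Denote this family by $\mathsf M$, and its $\ell^2$ norm by $\|\mathsf M\|_{H_2}$. With the convention $u_{t,0}=1$, these numbers are the coefficients of the monomials

$$u_{-1,i_1}\cdots u_{-\ell+1,i_{\ell-1}}u_{-\ell,j}$$

in $h(\mathbf u)$. The monomials are distinct and square-free, hence orthonormal under independent uniform signs. Let $\hat{\mathsf M}$ be the family of their inner products with $\hat h$ under that law.

**Corollary 6.1.** In the setting of Theorem 5.3, with probability at least $1-\delta$,

$$\|\hat{\mathsf M}-\mathsf M\|_{H_2}^2\le\Psi(N)^2\,\frac{\ln(2/\delta)}N .$$

**Proof.** By Bessel's inequality, the left side is at most $\sup_{\mathbf u}|\hat h(\mathbf u)-h(\mathbf u)|^2$. ∎

Thus the entire infinite family of Markov parameters is estimated with squared error $N^{-1+o(1)}$. The exponent does not depend on the stability margin, and no Hankel singular value enters the bound.

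## 7. Conclusions

For stable analytic systems of fixed dimension, prediction under one random input and identification on all inputs have the same polynomial rate. This rate is attained by PEM, and also by an algorithm that runs in almost linear time.

The results concern rates: the threshold $N_0$ is very large and grows rapidly with $n$. The optimal exponent of $\ln N$ in $\Psi$ lies between $n/(n+1)$ and $2n/(2n+1)$, and we have not determined it. That lower bound uses a discrete input, so a smaller factor may be possible for purely continuous inputs. Under process noise we identify the mean response, not the full law of the output.

## References

- Bandtlow, O.F. and Jenkinson, O. (2008). Explicit eigenvalue estimates for transfer operators acting on spaces of holomorphic functions. *Adv. Math.* 218.
- Blondel, V.D. and Nesterov, Y. (2005). Computationally efficient approximations of the joint spectral radius. *SIAM J. Matrix Anal. Appl.* 27.
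- Boyd, S. and Chua, L.O. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32.
- Fliess, M. (1974). Matrices de Hankel. *J. Math. Pures Appl.* 53.
- Gonon, L., Grigoryeva, L. and Ortega, J.-P. (2020). Risk bounds for reservoir computing. *J. Mach. Learn. Res.* 21.
- Ho, B.L. and Kalman, R.E. (1966). Effective construction of linear state-variable models from input/output functions. *Regelungstechnik* 14.
- Hsu, D., Kakade, S.M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.* 78.
- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.
- Kim, J., Fang, Y. and Lavaei, J. (2025). On the sharp input-output analysis of nonlinear systems under adversarial attacks. arXiv:2505.11688.
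- Mania, H., Jordan, M.I. and Recht, B. (2022). Active learning for nonlinear system identification with guarantees. *J. Mach. Learn. Res.* 23.
- Musavi, N., Guo, Z., Dullerud, G. and Li, Y. (2024). Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees. *NeurIPS*.
- Petreczky, M., Leth, J., Lukács, E. and Daróczy, B. (2026). From PAC bounds on the generalization error to PAC bounds on the parameter estimation error. arXiv:2611.09767.
- Razmyslov, Yu.P. (1974). Trace identities of full matrix algebras over a field of characteristic zero. *Math. USSR Izv.* 8.
- Ruelle, D. (1976). Zeta-functions for expanding maps and Anosov flows. *Invent. Math.* 34.
- Sarkar, T., Rakhlin, A. and Dahleh, M. (2019). Data driven estimation of stochastic switched linear systems of unknown order. arXiv:1909.04617.
- Sattar, Y., Jedra, Y., Fazel, M. and Dean, S. (2025). Finite sample identification of partially observed bilinear dynamical systems. arXiv:2501.07652.
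- Stamouli, C., Ziemann, I. and Pappas, G.J. (2024). Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937.
- Sussmann, H.J. (1979). Single-input observability of continuous-time systems. *Math. Systems Theory* 12.
- Trefethen, L.N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
- Tsiamis, A., Ziemann, I., Matni, N. and Pappas, G.J. (2023). Statistical learning theory for control: a finite-sample perspective. *IEEE Control Syst. Mag.* 43.
- Ziemann, I., Sandberg, H. and Matni, N. (2022). Single trajectory nonparametric learning of nonlinear dynamics. *COLT*.

## Appendix A. Technical appendix

**Proof of Lemma 3.1.** Fix the noise values and put $\Lambda=2B/\rho\ge2$. Apply the Schwarz lemma on complex lines. It shows that a complex perturbation of size $\eta<\rho$ of a real state-input pair changes the next state by at most $\Lambda\eta$.

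Choose $b$ with $B\tau^b\le1/16$, and put $\rho_1=\rho\Lambda^{-2b}$. For $|w|<2b$, the map

$$\Phi(\zeta,w')=f_{w'}(\zeta)-f_w(s)$$

is holomorphic on the polydisc of radius $\rho_1$ around $(s,w)$. There it satisfies $\|\Phi\|_\infty<\rho$.

Suppose also that $|w|\ge b$. Then the Jacobian of $f_w$ at $s$ has induced $\infty$-norm at most $1/16$. This follows from stability at interior points of $\mathbb S$, and by continuity elsewhere. The norm is the same over $\mathbb R$ and over $\mathbb C$. Cauchy's estimates give

$$\|\Phi\|_\infty\le r/16+Cr'+Cr^2$$

when the state and the input are perturbed by at most $r$ and $r'$, respectively, with $r'\le r<\rho_1/2$. Choose first $r$ and then $r'$ so that the right side is at most $r/4$.

Every longer word is a concatenation of words with lengths in $[b,2b)$. Induction over these blocks completes the proof. ∎

**Proof of Lemma 3.2.** Choose an $r/4$-net $s_1,\dots,s_P$ in $\mathbb S$, allowing repetitions. Let $p(s)$ be the first index with $\|s-s_{p(s)}\|_\infty\le r/4$.

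For a bounded holomorphic function $\varphi$ on $\mathbb S_r$, let $[\varphi]_{(p,\alpha)}$ be the $\alpha$-th Taylor coefficient of $\zeta\mapsto\varphi(s_p+r\zeta)$. By Cauchy's estimate, $|[\varphi]_j|\le\sup|\varphi|$. Expanding at $s_{p(s)}$ gives $\varphi(s)=\lambda(s)[\varphi]$ for $s\in\mathbb S$, where $|\lambda(s)_j|\le\omega_j$.

Let $|w|\ge b$ and fix the noise values. For each $p$, put

$$p'=p(f_w(s_p)),\qquad\psi(\zeta)=\big(f_w(s_p+r\zeta)-s_{p'}\big)/r .$$

By Lemma 3.1, $\|\psi\|_\infty\le1/2$ on the unit polydisc. Hence the series

$$\varphi(f_w(s_p+r\zeta))=\sum_{\alpha'}[\varphi]_{(p',\alpha')}\psi(\zeta)^{\alpha'}$$

converges uniformly there. Every Taylor coefficient of $\psi^{\alpha'}$ has modulus at most $2^{-\|\alpha'\|_1}$. Comparing coefficients and averaging over the noise gives

$$[\mathbb E\,\varphi\circ f_w]=K_w[\varphi],\qquad|K_w(i,j)|\le\omega_j,$$

with $K_w$ independent of $\varphi$. The function $\mathbb E\,\varphi\circ f_w$ is again bounded and holomorphic on $\mathbb S_r$.

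For arbitrary words $v,x$, put $\lambda_v=\int\mathbb E\lambda(f_v(s))\,\mu(ds)$ and $\gamma_x=[\mathbb E\,g\circ f_x]$. Their entries are bounded by $\omega_j$ and $B$, respectively. Independence of the noise gives

$$h_\mu(vw_1\cdots w_lx)=\lambda_vK_{w_1}\cdots K_{w_l}\gamma_x .$$

Condition (b) follows by taking a direct sum for the first function of the lemma. For the second, take linear combinations of the $\lambda_v$ and of the $\gamma_x$, and pad with zeros. Condition (a) follows from Lemma 3.1 and $|g|\le B$. ∎

**Proof of Lemma 4.1.** Suppose that the maps $f,g$ and the initial states of two models differ by at most $\eta$ on the real domains. Replace one transition map by the other, one time step at a time. By stability, the predictions differ by at most $C\eta$.

Cover $\mathbb S\times[-1,1]^m$ by $C$ polydiscs of radius $\rho/2$ centred in this set. In coordinates scaled by $\rho$, the Taylor coefficients of $f$ and $g$ at the centres are bounded by $B$. Discard the terms of degree above $C\ln N$, and round the other $C(\ln N)^{n+m}$ coefficients to precision $c/N$. With suitable constants, this determines $f$ and $g$ within any prescribed multiple of $1/N$. Round the initial state in the same way.

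This partitions $\mathcal M$ into at most $\exp(C(\ln N)^{n+m+1})$ cells. Choose one model from each nonempty cell. ∎

**Proof of Lemma 5.1.** A function that is holomorphic and bounded by one inside the Bernstein ellipse with parameter $\varrho>1$ has $j$-th Chebyshev coefficient of modulus at most $2\varrho^{-j}$ (Trefethen, 2013, Theorem 8.1). Choose $\varrho$ so that this ellipse lies in $[-1,1]_{r'}$.

Apply the bound in each coordinate, for each sequence of modes. On words of length $\ell\le2k+1$, the coefficients of $G$ are then bounded by $2^{m\ell}\varrho^{-\|\alpha\|_1}$. Truncation gives $p\in\operatorname{span}\mathcal B_\ell$ with

$$\sup|G-p|\le C^ke^{-cD}\le1/N .$$

Every $p$ in this span satisfies $\sup|p|\le k^{Ck}\|p\|_{L^2(\nu^\ell)}$, by the Cauchy–Schwarz inequality.

For a univariate polynomial of degree less than $D$, Markov's inequality gives $\sup|p'|\le D^2\sup|p|$ on $[-1,1]$. Its supremum is therefore at most twice its maximum on the grid of spacing $D^{-2}$. Applying this in each coordinate gives $\sup|p|\le2^{m\ell}\max_{\rm grid}|p|$.

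These bounds prove the first assertion. The second follows from $G-\Pi_\ell G=(G-p)-\Pi_\ell(G-p)$. ∎

**Proof of Theorem 5.2.** The first part is the usual offset argument for least squares (Ziemann et al., 2022). Fix a net of size $\mathcal N$ and put $x=\ln(10N\mathcal N/\delta)$. For a model, let $\Delta(t)=\hat y(t)-g(s(t))$. This variable is $\mathcal F_{t-1}$-measurable and bounded by $2B$.

Let $t_i=i(k+1)$ for $0\le i<\lfloor N/(k+1)\rfloor$. With probability at least $1-\delta$, the following three statements hold.

1. For each model in the net, and for the copy of $\Sigma$ in $\mathcal M$,
$$\Big|\sum_te(t)\Delta(t)\Big|\le\tfrac14\sum_t\Delta(t)^2+2\sigma^2x .$$
2. We have $\max_{t<N}|e(t)|\le\sigma\sqrt{2x}$.
3. For each model in the net and each $\ell\le k$,
$$\sum_i\mathbb E[\Delta(t_i+\ell)^2\mid\mathcal F_{t_i-1}]\le2\sum_i\Delta(t_i+\ell)^2+8B^2x .$$

The first two follow from Assumption 4.1 and exponential Markov inequalities. For the third, put $X_i=\Delta(t_i+\ell)^2/(4B^2)$. Since $e^{-X}\le1-X/2$ on $[0,1]$, the products of the factors $\exp(\frac12\mathbb E[X_i\mid\mathcal F_{t_i-1}]-X_i)$ form a supermartingale. The total failure probability is at most

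$$\big(2(\mathcal N+1)+2N+(k+1)\mathcal N\big)e^{-x}\le\delta .$$

For every model,

$$N\hat{\mathcal L}_N-\sum_te(t)^2=\sum_t\Delta(t)^2-2\sum_te(t)\Delta(t).\tag{10}$$

For the copy of $\Sigma$, stability gives $\sum_t\Delta(t)^2\le C$, so (10) is at most $Cx$ by statement 1. The same bound then holds for $\hat\Sigma$. By statement 2, it also holds for a net model $\Sigma'$ that approximates $\hat\Sigma$. Statement 1 now gives $\sum_t\Delta(t)^2\le Cx$ for $\Sigma'$.

Let $G_i$ be the difference of the responses of $\Sigma'$ and $\Sigma$ from their states at time $t_i$. Both systems are deterministic, so Assumption 4.2 gives

$$\mathbb E[\Delta(t_i+\ell)^2\mid\mathcal F_{t_i-1}]\ge\beta^\ell\|G_i\|^2_{L^2(\nu^\ell)}.$$

Sum statement 3 over $\ell\le k$. Some $i$ then satisfies $\|G_i\|_{2,k}^2\le Ck^2\beta^{-k}x/N$. By (6) and $d(\hat\Sigma,\Sigma')\le1/N$,

$$d(\hat\Sigma,\Sigma)\le\Gamma^2\sqrt{x/N}\le\Psi(N)\sqrt{\ln(2\mathcal N/\delta)/N}.\qquad∎$$

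**Proof of Theorem 5.4.** In each case the two systems share their dynamics and initial state, and have output maps $0$ and $g$. The Kullback–Leibler divergence between the data laws is $\frac12\sum_t\mathbb E\,g(s(t))^2$.

Suppose that $\mathbb E\,g(s(t))^2\le1/N$ for all $t$. Pinsker's inequality then bounds the total variation distance by $1/2$. Consequently, on one of the two systems, the estimator errs by at least half their distance with probability at least $1/4$.

(a) Let $p_1,\dots,p_n$ be the first $n$ primes. Take $\mathbb S=[0,1]^n$ and $s(0)=(1,\dots,1)$. One mode resets the state to $s(0)$, and the other maps $s_j$ to $s_j/p_j$.

For an integer $E\ge1$, put $K=E^n$. For $\alpha\in\{1,\dots,E\}^n$, put $x_\alpha=\prod_jp_j^{-\alpha_j}$. These nodes are distinct multiples of $(p_1\cdots p_n)^{-E}$, and their sum is at most one. Define

$$g_0(s)=\sum_\alpha s^\alpha\prod_{\alpha'\ne\alpha}(x_\alpha-x_{\alpha'})^{-1}.$$

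On the complex $1$-neighbourhood of $\mathbb S$, we have $|g_0|\le\exp(C_1E^{n+1})$ for some $C_1\ge1$ depending only on $n$.

Suppose that exactly $l$ contracting steps have followed the last reset. Then $g_0(s)$ is the divided difference of $x^l$ at the $K$ nodes. It is zero for $l<K-1$ and one for $l=K-1$. For larger $l$, it is the complete homogeneous symmetric polynomial of degree $l-K+1$ in the nodes. It therefore lies between $0$ and $(\sum_\alpha x_\alpha)^{l-K+1}\le1$.

Take the largest $E$ with $\exp(C_1E^{n+1})\le N^{1/4}$, and set $g=2^{(K-1)/2}N^{-1/2}g_0$. Then $|g|\le1$ on the complex neighbourhood, so the system is of class $\mathcal A$.

A nonzero value of $g$ requires $K-1$ consecutive contracting steps. Hence $\mathbb E\,g(s(t))^2\le1/N$. The distance between the systems is $2^{(K-1)/2}N^{-1/2}$, and $K\ge c(\ln N)^{n/(n+1)}$.

(b) Take $s(0)=0$, $K=\lceil\sqrt{2\log_2N}\rceil$ and

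$$g(s)=\frac{(s-1+2^{-K})_+^{a+1}}{(a+1)!}.$$

We have

$$1-s(t)=2^{-t}+\sum_{j=1}^t2^{-j}(1-u(t-j)).$$

Thus $g(s(t))\ne0$ requires $t>K$ and $1-u(t-j)<2^{j-K}$ for $j=1,\dots,K$. This event has probability at most $2^{-K(K+1)/2}\le1/N$, and $|g|\le1$. Under the constant input $1$, the responses differ by $2^{-K(a+1)}/(a+1)!$.

(c) Label the modes by $u\in\{0,1\}$, and take $n=\lceil\ln N/\ln(2/\tau^2)\rceil$. On $\mathbb S=[0,1]^n$, with $s(0)=0$, let

$$f(s,u)=\tau u\,(1,s_1,\dots,s_{n-1}),\qquad g(s)=s_n .$$

Then $g(s(t))=\tau^n$ if the last $n$ inputs equal one, and $g(s(t))=0$ otherwise. Hence $\mathbb E\,g(s(t))^2\le(\tau^2/2)^n\le1/N$. The distance between the systems is $\tau^n\ge\tau N^{-\ln(1/\tau)/\ln(2/\tau^2)}$. ∎
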